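# Worst-Case Convergence Time of the Join-the-Shortest-Queue System under Size-Based Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Maguluri proved that a Join-the-Shortest-Queue (JSQ) system with two identical servers, Poisson arrivals and exponential job sizes is within total variation distance $O\big(\frac{1}{(1-\rho)^3t}\big)$ of its steady state at time $t$. Their model covers the work-conserving orders of service that ignore job sizes. We show that the result cannot be extended to all orders that use sizes, and we determine what replaces it. Suppose that one server works on its shortest remaining job and the other on its longest. As $\rho\to1$, both the mean busy period and the time for the remaining job sizes to approach steady state from empty are then $\exp\big((1-\rho)^{-\Theta(1)}\big)$. Under a centralized, load-dependent variant of this rule, the queue length vector alone is equally slow. Conversely, no work-conserving rule that resets when the system empties is slower, up to the constant in the exponent.

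**Keywords:** Join-the-Shortest-Queue; Scheduling; Transient Analysis; Lower Bounds

## 1 Introduction

A load balancing system makes two kinds of decisions. The dispatcher chooses a server for each job, and each server chooses the order in which to work. Steady-state analysis of these decisions is useful only if the steady state is reached in a reasonable time.

For two identical exponential servers under JSQ, Ma and Maguluri [7] gave such a guarantee at every load $\rho<1$. They bound the distance to steady state by the time the system needs to empty. They then bound the mean busy period by its value under random routing, which is $\frac{2-\rho}{2(1-\rho)^2}$ for unit-rate servers.

Their model does not specify the order of service, because all orders that ignore job sizes give the same Markov chain. Under random routing, emptying times are unchanged even if the order does use sizes. Moreover, JSQ is stable under every non-idling order [2]. One may therefore hope that their theorem holds for every order, perhaps with a larger power of $1/(1-\rho)$. We show that it does not.

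### 1.1 Main contribution

Write $\epsilon=1-\rho$. We keep the arrivals, job sizes, servers, routing and tie-breaking of [7], and change only the order of service. All results are for sufficiently small $\epsilon$.

- **Lower bound (Theorem 1).** Let server 1 use shortest remaining processing time (SRPT), and let server 2 use longest remaining processing time (LRPT). A busy period then exceeds $\exp(\epsilon^{-a})$ with probability bounded away from zero, for a constant $a>0$. Starting from empty, the remaining sizes need at least as long to approach steady state. Under a centralized, load-dependent variant of this rule, so does the queue length vector.
- **Upper bound (Theorem 2).** Consider any work-conserving rule that resets when the system empties. The mean busy period and the convergence time from empty are at most $\exp(\epsilon^{-p})$, for a constant $p$.
- **The power of $t$ (Corollary 1).** For the SRPT–LRPT pair itself, the queue length vector satisfies no bound of order $t^{-1-\delta}$ whose constant is polynomial in $1/\epsilon$ and the initial work.

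These results limit the scope of the theorem in [7]. They do not contradict it, or the exponential rate conjectured there for the size-blind chain.

The slowdown arises as follows. LRPT releases no job until its busy period ends. While server 1 holds about $K$ jobs, JSQ therefore stops feeding server 2 after about $K$ jobs, and server 2 idles for a fraction of order $1/K$ of the time. For $K\ll1/\epsilon$, this wastes more than the spare capacity. Meanwhile, SRPT keeps the count at server 1 low by storing work in large jobs. The longer server 1 stays busy, the larger these jobs become, and the harder they are to clear. This feedback raises the lifetime of a busy period to a fixed power greater than one at each of order $\log(1/\epsilon)$ scales.

Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds, and Section 5 lists open questions.

### 1.2 Related work

Convergence rates are known for the $M/M/n$ queue [4, 8] and the supermarket model [6], and the Halfin–Whitt limit of JSQ is exponentially ergodic [3]. Like [7], these works concern service that ignores job sizes. Grosof, Scully and Harchol-Balter [5] study dispatching to SRPT servers through the steady-state mean response time.

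The closest work is that of Bramson [2]. Besides proving stability, he constructs in his Section 7 a family of JSQ networks whose steady-state workload is far larger than under random routing. There, one queue postpones a large job while the other serves long jobs first, and the postponed job tends to be succeeded by a larger one. The idea of pairing two such servers is his.

Bramson's family uses job size distributions designed for the purpose. Here the distribution is fixed and exponential, and Theorem 2 shows that the workload then stays polynomial in $1/\epsilon$ with high probability. Our lower bound therefore cannot come from the time needed to build up a huge workload. We know of no earlier superpolynomial lower bound for this system, and no earlier upper bound of stretched-exponential order that covers all scheduling rules.

### 1.3 Notation

We write $x^+=\max\{x,0\}$, and logarithms are natural. The total variation distance is $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Constants implied by $O(\cdot)$ are absolute, and $o(1)$ refers to $\epsilon\to0$. FCFS stands for first-come-first-served.

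## 2 Model and results

### 2.1 Model

There are two servers of speed 1. Jobs arrive as a Poisson process of rate $\lambda=2\rho=2-2\epsilon$ and have independent $\mathsf{Exp}(1)$ sizes. Let $q_i$ and $W_i$ be the number of jobs and the remaining work at server $i$, and let $W=W_1+W_2$. An arrival joins server 1 if $q_1\le q_2$, and server 2 otherwise. The *configuration* is the pair of collections of remaining sizes.

A *rule* divides each server's capacity among that server's jobs and never idles a nonempty server. It may depend measurably on $\rho$ and on the history of the current busy period of the whole system, including job sizes. It does not see the future, and it starts afresh in each busy period. We use two examples.

- **Rule SL.** Server 1 serves a job of smallest remaining size. Server 2 shares its capacity equally among its jobs of largest remaining size.
- **Rule SL$(B)$.** The system follows SL while server 1 holds a job of remaining size greater than $B$. Otherwise, both servers use FCFS.

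The only property of LRPT that we need is that its jobs leave together when the server empties. The dispatcher would see the same counts if server 2 worked in any order but reported completions only on becoming idle.

As in [7], let $T_0$ be the time to empty, starting from one new job at server 1. Theorem 2 shows that $\mathbb E[T_0]<\infty$. The system is then regenerative, with cycles that have a density and a finite mean. It therefore has a stationary version, and its configuration converges in total variation to a law $\pi$ [1, Chapter VI].

For the system started empty, let $D(t)$ be the total variation distance between the configuration at time $t$ and $\pi$. Let $d(t)\le D(t)$ be the corresponding distance for $(q_1,q_2)$. Under FCFS, Theorem 1 of [7] gives $d(t)=O(\epsilon^{-3}/t)$.

### 2.2 Main results

**Theorem 1.** *There are constants $a,c>0$ such that the following hold for all sufficiently small $\epsilon$.*

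*(i) Under SL,*
$$\mathbb P\big(T_0>\exp(\epsilon^{-a})\big)\ge c\qquad\text{and}\qquad \inf_{t\le\exp(\epsilon^{-a})}D(t)=1-o(1).$$

*(ii) There is $B=B(\epsilon)$ such that, under SL$(B)$,*
$$d(t)\ge c\qquad\text{for all }t\le\exp(\epsilon^{-a}).$$

**Theorem 2.** *There is a constant $p$ such that, for all sufficiently small $\epsilon$ and every rule,*
$$\mathbb E[T_0]\le\exp(\epsilon^{-p}),\qquad \pi(W>\epsilon^{-p})\le\epsilon,\qquad D(t)\le5\epsilon\quad\text{for }t\ge\exp(\epsilon^{-p}).$$

Fix $\eta\in(0,c)$. In the worst case over rules, the time after which $d(t)$ stays below $\eta$ is thus $\exp(\epsilon^{-\Theta(1)})$. In particular, a bound $d(t)\le C/t$ that holds for all rules needs $C\ge c\exp(\epsilon^{-a})$, in place of $O(\epsilon^{-3})$.

We next consider queue lengths under SL itself. Let $d_x(t)$ be the distance of $(q_1(t),q_2(t))$ from steady state when the system starts with one job at server 1, of size $x+\mathsf{Exp}(1)$.

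**Corollary 1.** *Fix $k,\delta>0$. Under SL, for every sufficiently small $\epsilon$ there are $x\ge0$ and $t\ge1$ with*
$$d_x(t)>\frac{(1+x)^k}{\epsilon^k\,t^{1+\delta}}.$$

## 3 Proof of Theorem 1

In this section the rule is SL unless stated otherwise, so the configuration is a strong Markov process. We use Theorem 2, whose proof is independent of this section.

### 3.1 Construction and sample-path properties

We build the system from a Poisson process $N$ and two independent lists of i.i.d. $\mathsf{Exp}(1)$ variables. The $n$-th job routed to server $i$ takes its size from entry $n$ of list $i$. This gives the correct law, because routing ignores the size of the arriving job. A *block* is a run of consecutive entries of a list.

Let $r_1\ge r_2\ge\cdots$ be the remaining sizes at server 1, padded with zeros, and let $S_K=r_1+\dots+r_K$. We use three properties.

**(P1)** If $n$ jobs join server 2 during one of its busy periods, then $q_1\ge n$ when the last of them joins. Indeed, none of them has left, and a job joins server 2 only if $q_2<q_1$.

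**(P2)** The value $r_j$ decreases only while $q_1=j$, and then at rate 1. Hence $S_K$ cannot decrease while $q_1>K$, and it equals $W_1$ while $q_1\le K$. In particular, if $q_1(0)\le K$, then $S_K(t)\ge\inf_{[0,t]}W_1$.

**(P3)** For $s\le t$, there is $n\ge0$ such that $q_1(t)\le q_1(s)+1+n$, and the last $n$ jobs to join server 1 in $(s,t]$ have total size at most $W_1(t)-\inf_{[s,t]}W_1$.

To prove (P3), recall that for any fixed input, SRPT minimizes the number of jobs present at every time [9]. Compare it with the schedule that serves the arrivals after time $s$ in FCFS order, with preemptive priority over older jobs. Under that schedule, the work of the new jobs at time $t$ is the supremum, over $u\in[s,t]$, of the work brought in $(u,t]$ minus $t-u$. This is at most $W_1(t)-\inf_{[s,t]}W_1$. All but at most one of the new jobs still present are untouched, which gives (P3).

### 3.2 Proof of Theorem 1 from two lemmas

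Let $t_K=K^2\log^2K$. For a constant $A$, define the event
$$\mathcal E(K,T)=\big\{W_1\ge W_1(0)-AK\text{ on }[0,T]\big\}\cap\big\{q_1>K\text{ on }[t_K,T]\big\}.$$
Let $\beta(K,T)$ be the supremum of $\mathbb P(\mathcal E(K,T)^c)$ over all initial configurations with $q_1\le K$. It is nondecreasing in $T$.

The first lemma keeps $q_1$ above $K$ for slightly longer than the diffusive time $K^2$. The second turns a lifetime at one scale into a longer lifetime at a smaller scale.

**Lemma 1.** *There are constants $A\ge1$ and $\kappa\in(0,1/8]$ such that $\beta(K,K^{2+\kappa})\le1/4$ for all sufficiently large integers $K$ and all $\epsilon\le\kappa/K$.*

**Lemma 2.** *There is $\gamma>0$ such that the following holds for all sufficiently large integers $K$ and all $\epsilon\le1/20$. If $T\ge K^{2+\kappa}$ and $\beta(66K,T)\le1/2$, then*
$$\beta(K,T^{1+\gamma})\le\beta(K,T)+T^{-\gamma}.$$

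We also use the comparison on which [7] relies.

**Proposition 1** ([10, Theorem 4], in the form used in [7]). *Under FCFS, $q_1(t)+q_2(t)$ is stochastically dominated by the total length of two independent $M/M/1$ queues with arrival rate $\rho$, service rate 1 and the same initial state.*

*Proof of Theorem 1.*

**Iterating over scales.** Fix $K_0$ so large that both lemmas apply to all $K\ge K_0$, and that $\sum_{l\ge0}K_0^{-2\gamma(1+\gamma)^l}\le1/4$. Put
$$K_j=66^jK_0,\qquad T_{j,i}=K_j^{(2+\kappa)(1+\gamma)^i},$$
and let $m$ be the largest integer with $K_m\le\kappa/\epsilon$. We claim that
$$\beta(K_j,T_{j,i})\le\frac14+\sum_{l<i}T_{j,l}^{-\gamma}\le\frac12\qquad\text{whenever }i+j\le m.$$
The case $i=0$ is Lemma 1. If $i+j<m$, the induction hypothesis gives $\beta(K_{j+1},T_{j,i})\le\beta(K_{j+1},T_{j+1,i})\le1/2$. Lemma 2 then gives the claim for $(j,i+1)$.

Set $T_*=T_{0,m}$ and fix $0<a<\log(1+\gamma)/\log66$. For small $\epsilon$,
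$$\beta(K_0,T_*)\le\tfrac12,\qquad \log T_*\ge8\epsilon^{-a}.\tag{1}$$
The first job of a busy period exceeds $AK_0$ with probability $e^{-AK_0}$. In that case $W_1>0$ throughout $[0,T_*]$ on the event $\mathcal E(K_0,T_*)$. Hence $\mathbb P(T_0>T_*)\ge e^{-AK_0}/2$, which is the first assertion of (i).

**Time spent at low levels.** If $\beta(K,T)\le1/2$, then from every configuration
$$\mathbb E\int_0^T\mathbb 1\{q_1(t)\le K\}\,dt\le2t_K.\tag{2}$$
To see this, let $\Lambda\le T$ be the supremum of the left side. The $t_K$ time units after the first visit to $\{q_1\le K\}$ contribute at most $t_K$. A later visit by time $T$ has probability at most $1/2$. So $\Lambda\le t_K+\Lambda/2$.

**The steady state contains a large job.** Let $B=\frac14\log T_*$, and consider the stationary system under either SL or SL$(B)$. The work routed to server 2 in $(0,T_*/2]$ is at most $T_*/2+W(T_*/2)$. By Theorem 2, this is at most $(1/2+o(1))T_*$ with probability $1-o(1)$.

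The law of large numbers then shows that, with probability $1-o(1)$, at least $T_*/4$ jobs join server 1 in this interval. With probability $1-o(1)$, one of the first $T_*/4$ entries of list 1 exceeds $2B=\frac12\log T_*$. So $r_1$ reaches $2B$ by time $T_*/2$ with probability $1-o(1)$.

Run SL from the first time that $r_1\ge2B$. By (P2), (1) and (2), the expected total decrease of $r_1$ over the next $T_*$ time units is at most $2t_{K_0}$. So $r_1$ stays above $B$ with probability at least $1-2t_{K_0}/B$. The two rules agree as long as it does. Under either rule, therefore,
$$\mathbb P\big(r_1>B\text{ throughout }[T_*/2,T_*]\big)=1-o(1).\tag{3}$$

In particular, $\pi(r_1>B)=1-o(1)$. In the system started empty, the probability that a job larger than $B$ arrives by time $e^{B/2}$ is at most $2e^{-B/2}=o(1)$. Since $e^{B/2}\ge\exp(\epsilon^{-a})$, this completes (i).

**Queue lengths.** Consider SL$(B)$, and let $K=\lfloor\kappa/\epsilon\rfloor$ and $T=K^{2+\kappa}\le T_*/2$. By (3), the stationary system follows SL on $[T_*/2,T_*/2+T]$ with probability $1-o(1)$. Lemma 1 and (2) give
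$$\pi(q_1\le K)\le 2t_K/T+o(1)=o(1).$$
The system started empty agrees with the FCFS system up to time $e^{B/2}$, with probability $1-o(1)$. An $M/M/1$ queue started empty is dominated by its geometric steady state. Proposition 1 thus gives, for $t\le e^{B/2}$,
$$\mathbb P(q_1(t)\le K)\ge\big(1-\rho^{\lfloor K/2\rfloor+1}\big)^2-o(1)\ge(1-e^{-\kappa/2})^2-o(1).$$
This proves (ii). ∎

### 3.3 Proof of Lemma 1

Assume $\epsilon\le1/K$ and $q_1(0)\le K$. Set
$$w=25K\log K,\qquad b=\tfrac18\log K,\qquad g=K^{5/4},\qquad h=K^{3/2}.$$
We choose $A$ at the end and take $K$ so large that $AK\le w$. Neither $\kappa$ nor any implied constant will depend on $A$.

**Regular input.** Let $\zeta_i$ be the time from the $i$-th emptying of server 2 to the next arrival to the system. These variables are i.i.d. $\mathsf{Exp}(\lambda)$; extend the sequence independently if it is finite. Each is a lower bound for the corresponding idle period.

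Let $\Omega$ be the event that the following hold for all $0\le s\le t\le K^3$, and within the first $4K^3$ entries of each sequence.

- **(R1)** $|N(t)-N(s)-2(t-s)|\le K+(t-s)/\sqrt K$.
- **(R2)** Every block of $n$ sizes has sum within $K+n/\sqrt K$ of $n$, and no size exceeds $4\log K$.
- **(R3)** Every block of at least $g/2$ sizes contains at least $K\log K$ sizes that are at least $b$.
- **(R4)** Any $n\ge K^{1/4}$ consecutive $\zeta_i$ sum to at least $n/4$.

The bound on the largest size fails with probability at most $8/K$. For the other conditions, use Chernoff bounds and a union bound over blocks and integer endpoints. Their total failure probability is $O(K^6e^{-c'K^{1/4}})$ for a constant $c'>0$. So $\mathbb P(\Omega)\to1$ as $K\to\infty$, uniformly in $\epsilon$ and the initial configuration.

Let $X(t)$ be the work that arrives in $(0,t]$, minus $2t$. On $\Omega$, fewer than $3K^3$ jobs arrive by time $K^3$. For $s\le t\le K^3$, conditions (R1), (R2) and property (P3) give
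$$|X(t)-X(s)|=O(K)\qquad\text{if }t-s\le h,\tag{4}$$
$$X(t)-X(s)+(t-s)\ge(t-s)/2-3K,\tag{5}$$
$$q_1(t)\le q_1(s)+y+O(K)\qquad\text{if }W_1(t)-\inf_{[s,t]}W_1\le y\le h.\tag{6}$$

Let $I(t)$ be the total idle time of the two servers up to time $t$. Define
$$V=W_1-W_1(0),\qquad Y=V+W_2=W_2(0)+X+I,\qquad \tau=\inf\{t:V(t)\le-AK\}.$$
The next lemma, proved in Section 3.4, measures the wasted capacity.

**Lemma 3.** *There is an absolute constant $\kappa\in(0,1/8]$ such that the following holds on $\Omega$ for large $K$. If $[v,v+h]\subset[0,\tau\wedge K^3]$ and $Y(v)\le w$, then*
$$I(v+h)-I(v)\ge8\kappa h/K.$$

Put $\theta=\kappa/K$ and $T=K^{2+\kappa}$, and assume $\epsilon\le\theta$.

**Step 1: the total work grows.** Let $\hat X(t)=X(t)+4\theta t$. Then
$$\log\mathbb E\,e^{-\theta\hat X(1)}=\theta\Big(2-\frac{\lambda}{1+\theta}-4\theta\Big)\le\theta(2\epsilon-2\theta)\le0.$$
So $e^{-\theta\hat X}$ is a supermartingale. After any stopping time, $\hat X$ falls by $y$ with probability at most $e^{-\theta y}$. In particular, with probability at least $1-e^{-2}$,
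$$\hat X(t)\ge-2/\theta\qquad\text{for all }t.\tag{7}$$

Next, let $\sigma_j$ be the first time that $\hat X\ge jK$, for $j\ge0$. On $[\sigma_j,\sigma_{j+1})$ we have $\hat X\le\hat X(\sigma_j)+K$. By Doob's inequality, the expected number of $j$ with $\sigma_j\le T$ is at most $1+(4\theta T+O(\sqrt T))/K=O(K^\kappa)$. Hence
$$\hat X(t)-\hat X(s)\ge-w/4\qquad\text{for all }s\le t\le T,\tag{8}$$
except with probability $O(K^\kappa)e^{-\theta(w/4-K)}=O(K^{-5\kappa})$. For large $K$, the events $\Omega$, (7) and (8) hold together with probability at least $3/4$. We show that they imply $\mathcal E(K,T)$.

Fix $t\le\tau\wedge T$. Suppose that $Y(s)>w$ at some multiple $s\le t$ of $h$, and take the last such $s$. Applying Lemma 3 to the later complete windows of length $h$, and then using (8), we get
$$Y(t)\ge w+X(t)-X(s)+8\theta(t-s-2h)\ge w/2.$$
If there is no such $s$, then Lemma 3 and (7) give $Y(t)\ge X(t)+8\theta(t-h)\ge4\theta t-O(K)$.

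To discount the initial work at server 2, let $\tilde Y(t)=Y(t)-(W_2(0)-t)^+$. If $t<W_2(0)$, then $\tilde Y(t)\ge X(t)+t\ge t/2-3K$ by (5). Otherwise $\tilde Y(t)=Y(t)$. In all cases,
$$\tilde Y(t)\ge\min\{w/2,\,4\theta t\}-O(K).\tag{9}$$

**Step 2: server 1 holds a fixed share of this work.** Suppose also that $V(t)\le w$. We claim that
$$W_2(t)\le(W_2(0)-t)^++V(t)+AK+O(K).\tag{10}$$
If no job joins server 2 in $(0,t]$, this follows from $V(t)\ge-AK$.

Otherwise, let $u\le t$ be the last time that one does. All arrivals in $(u,t]$ join server 1, so (5) gives $V(u)\le V(t)+3K$. Applying (6) on $[0,u]$ yields $q_1(u)\le V(t)+AK+O(K)$. By (P1) and (R2), the jobs that joined server 2 after time 0, in its busy period containing $u$, bring at most $V(t)+AK+O(K)$ work by time $t$. This proves (10).

**Step 3: conclusion.** By (9) and (10), there is an absolute constant $C\ge0$ such that each $t\le\tau\wedge T$ satisfies
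$$V(t)>w\qquad\text{or}\qquad2V(t)+AK\ge\min\{w/2,\,4\theta t\}-CK.$$
Choose $A=C+1$. If $\tau\le T$, then $V(\tau)=-AK$, because $V$ has no downward jumps. This violates both alternatives, so $\tau>T$.

For $t\in[t_K,T]$ we have $4\theta t\ge w/2$, and therefore $V(t)\ge w/4-AK>4K\log K$. If $q_1(t)\le K$, then (R2) would give $V(t)\le4K\log K$. Hence $q_1(t)>K$, and $\mathcal E(K,T)$ holds. ∎

### 3.4 Proof of Lemma 3

Write $\mathcal J=[v,v+h]$. We may assume that the idle time in $\mathcal J$ is at most $K$, since $h/K=\sqrt K$. By (4), $Y$ then varies by $O(K)$ on $\mathcal J$, so $Y\le2w$ there. Together with $V\ge-AK\ge-w$ and (P2), this gives
$$-w\le V\le2w,\qquad W_2\le3w,\qquad W_1-S_K\le3w\qquad\text{on }\mathcal J.\tag{11}$$

**Step 1: $q_1$ is often small.** Take any subinterval of $\mathcal J$ of length $g$. The work routed to server 1 in it is at least $g-3w-K$. By (R2), at least $g/2$ jobs join server 1 there. By (R3), at least $K\log K$ of them have size at least $b$.

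If all of these were untouched at the end of the subinterval, we would have $W_1-S_K\ge(K\log K-K)b>3w$, contrary to (11). So one of them enters service at some time $s$ in the subinterval. Under SRPT, every job at server 1 then has remaining size at least $b$. Thus
$$q_1(s)\le K+3w/b=601K.$$
For $u\le t$ in $\mathcal J$, we have $W_1(t)-W_1(u)\le W_2(u)+O(K)$, because $Y$ varies by $O(K)$. Hence (6) gives
$$q_1(t)\le\sup_{[s,t]}W_2+O(K)\qquad\text{for all }t\in[s,v+h].\tag{12}$$

**Step 2: $q_1$ stays small.** Let $m_k$ be the supremum of $W_2$ on $[v+2kg,v+h]$, so that $m_k\le3w$. Let $k\le\lceil\log K\rceil$, and apply Step 1 to $[v+2kg,v+(2k+1)g]$. By (12), $q_1\le m_k+O(K)$ on $[s,v+h]$. By (P1), at most $m_k+O(K)$ jobs join any one busy period of server 2 during $[s,v+h]$. In particular, a busy period in progress at time $s$ ends within time $O(w)<g$.

Suppose that server 2 is busy at a time $t\in[v+(2k+2)g,v+h]$. Its busy period began at some $u>s$ and has received $n\le m_k+O(K)$ jobs. By (R1), $t-u\ge n/2-O(K)$. By (R2),
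$$W_2(t)\le n+O(K)-(t-u)\le n/2+O(K).$$
Therefore $m_{k+1}\le m_k/2+O(K)$. For $k=\lceil\log K\rceil$, this gives $m_k=O(K)$. Since $(2k+2)g\le h/2$, both $W_2$ and $q_1$ are $O(K)$ throughout the second half of $\mathcal J$.

**Step 3: server 2 often idles.** By (P1) and (R2), each busy period of server 2 now occupies $O(K)$ time in the second half of $\mathcal J$. The server is busy there for at least $h/2-K$ time units. So it completes at least $c''h/K$ consecutive idle periods, for an absolute constant $c''>0$. By (R4), their total length is at least $c''h/(4K)$. ∎

### 3.5 Proof of Lemma 2

Let $q_1(0)\le K$, and set
$$L=66K,\qquad b=\tfrac18\log T,\qquad n=\lceil T^{3/4}\rceil,\qquad \ell=T^{4/5},\qquad \gamma=\frac{\log2}{96A}.$$
It suffices to show that
$$\mathbb P\big(q_1(t)\le K\text{ for some }t\in[T,T^{1+\gamma}]\big)\le T^{-\gamma}.\tag{13}$$
Indeed, suppose that $\mathcal E(K,T)$ holds and the event in (13) does not. For $t\in[T,T^{1+\gamma}]$, property (P2) gives $W_1(t)\ge S_K(T)\ge W_1(0)-AK$. So $\mathcal E(K,T^{1+\gamma})$ holds.

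Let $\Omega'$ be the event that the following hold, where the last three conditions refer to the first $3T^2$ entries of each list.

- $N(T^2)\le3T^2$, and every interval of length $\ell$ in $[0,T^2]$ contains at least $1.8\ell$ arrivals.
- No size exceeds $4\log T=32b$.
- Every block of $n$ sizes contains $L$ sizes that are at least $b$.
- Every block of at least $1.2\ell$ sizes has sum greater than $\ell$.

We have $\lambda\ge1.9$, $L\le66\sqrt T$ and $ne^{-b}\ge T^{5/8}$. Chernoff and union bounds therefore give $\mathbb P(\Omega')\ge1-1/T$ for large $K$.

**Step 1: a long stay above $L$ produces large jobs.** We show that on $\Omega'$, if $q_1>L$ throughout $[t-\ell,t]\subset[0,T^2]$, then $r_L(t)\ge b$.

Let $u\le t-\ell$ be the start of this excursion above $L$. Suppose that fewer than $n$ jobs join server 1 in $(u,t]$. Then $q_1\le L+n$ on $[u,t]$. Among the jobs that join server 2 in $(t-\ell,t]$, at most $L+n$ remain at time $t$, by (P1). The others form a block of total size at most $\ell$, so there are fewer than $1.2\ell$ of them. The interval thus contains at most $L+2n+1.2\ell<1.8\ell$ arrivals, a contradiction.

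So at least $n$ jobs join server 1 in $(u,t]$, and $L$ of them have size at least $b$. By (P2), none of $r_1,\dots,r_L$ decreases on $[u,t]$. Each such arrival therefore raises $\#\{j\le L:r_j\ge b\}$ by one, until this number equals $L$.

**Step 2: long stays recur.** From any configuration, with probability at least $1/2$, the next $t_L+2\ell$ time units contain an interval of length $\ell$ on which $q_1>L$. Either the first $\ell$ units form such an interval, or we apply $\beta(L,T)\le1/2$ at the first visit to $\{q_1\le L\}$.

Since $K^2\le T^{1-\kappa/3}$, we have $t_L+2\ell\le T^{1-\kappa/4}$ for large $K$. Each period $[iT/2,(i+1)T/2]$ therefore contains such an interval, except with probability at most $2^{-\lfloor T^{\kappa/4}/2\rfloor}\le T^{-2}$. Let $\sigma_i$ be the first time in this period at which $r_L\ge b$, if there is one.

**Step 3: large jobs persist.** From any configuration, $S_L$ falls by $2AL$ within time $T$ with probability at most $1/2$. This follows from (P2) and $\beta(L,T)\le1/2$, applied at the first visit to $\{q_1\le L\}$. Since $S_L$ has no downward jumps, the strong Markov property gives
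$$\mathbb P\Big(\sigma_i\text{ exists and }\min_{[\sigma_i,\sigma_i+T]}S_L\le S_L(\sigma_i)-Lb/2\Big)\le2^{-\lfloor b/(4A)\rfloor}\le2T^{-3\gamma}.$$

Suppose that $\Omega'$ holds, that $i\le2T^\gamma$, and that $q_1(t)\le K$ at some $t\in[\sigma_i,\sigma_i+T]$. Each job then at server 1 either was present at $\sigma_i$ or has size at most $32b$. Hence
$$S_L(t)\le S_K(\sigma_i)+32Kb\le S_L(\sigma_i)-(L-K)b+32Kb=S_L(\sigma_i)-Lb/2.$$

If $\sigma_i$ exists for all $1\le i\le2T^\gamma$, then the intervals $[\sigma_i,\sigma_i+T]$ cover $[T,T^{1+\gamma}]$. By Steps 1–3, the probability in (13) is at most
$$T^{-1}+2T^\gamma\big(T^{-2}+2T^{-3\gamma}\big)\le T^{-\gamma}$$
for large $K$. ∎

### 3.6 Proof of Corollary 1

Write $\mathbb E_x$ for expectation under the initial condition that defines $d_x$. The derivative of $\mathbb E_xW(t)$ is $\lambda$ minus the expected number of busy servers. In steady state that number is $\lambda$, because all work that arrives in a cycle is completed in it. The number of busy servers is a function of $(q_1,q_2)$ with values in $[0,2]$. Therefore
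$$|\mathbb E_xW(t)-\mathbb E_xW(s)|\le2\int_s^td_x(u)\,du\qquad\text{for }s\le t.\tag{14}$$

Suppose that the corollary fails for some small $\epsilon$. Then (14) gives $\mathbb E_0W(t)\le M:=3+2\epsilon^{-k}/\delta$ for all $t$. By conditioning on the first arrival, the same bound holds for the system started empty.

Take $x=M+2t_{K_0}$. By (P2), (1) and (2),
$$\mathbb E_xW(T_*)\ge\mathbb E_xr_1(T_*)\ge M+1.$$
Here $x$ is polynomial in $1/\epsilon$, whereas $T_*\ge\exp(\epsilon^{-a})$. So (14) and the assumed bound on $d_x$ give $\mathbb E_xW(t)\ge M+1/2$ for all $t\ge T_*$.

On the other hand, the emptying time $\sigma$ satisfies $\mathbb E_x\sigma\le e^x\mathbb E[T_0]<\infty$. This holds because the initial job is distributed as a new job conditioned to exceed $x$. Since $W(t)\le2\sigma$ for $t<\sigma$,
$$\mathbb E_xW(t)\le M+2\,\mathbb E_x[\sigma\mathbb 1\{\sigma>t\}]\longrightarrow M\qquad\text{as }t\to\infty.$$
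This is a contradiction. ∎

## 4 Proof of Theorem 2

In this section the rule is arbitrary and the system starts empty. For a horizon $t$ and a set $E$ of configurations, let
$$\bar{\mathbb P}_t(E)=\frac1t\int_0^t\mathbb P(\text{the configuration at time }s\text{ is in }E)\,ds.$$
The main step is a polynomial bound on the workload.

**Lemma 4.** *There is a constant $p'$ such that, for all small $\epsilon$, some $z_0\in[1/\epsilon,\epsilon^{-p'}]$ satisfies $\bar{\mathbb P}_t(W>z_0)\le\epsilon$ for every rule and all $t\ge2z_0^2$.*

*Proof of Theorem 2.* If $W\le z_0$ and no job arrives for $z_0$ time units, the system empties. Such a gap has probability at least $e^{-2z_0}$. By Lemma 4, the long-run fraction of time that the system is empty is at least $e^{-2z_0}/2$. This fraction equals $1/(1+\lambda\mathbb E[T_0])$, so $\mathbb E[T_0]\le2e^{2z_0}$. Hence $\pi$ exists, and $\pi(W>z_0)\le\epsilon$.

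Now drive the system and a stationary copy by the same arrivals and sizes. They agree forever once they are empty together. Let $n=\lceil e^{3z_0}\rceil$. By Lemma 4, there is $u\in[0,z_0)$ such that $\mathbb P(W>z_0)$ averages at most $\epsilon$ over the times $u+iz_0$, $0\le i<n$.

By Markov's inequality, with probability at least $1-4\epsilon$, both copies have workload at most $z_0$ at half or more of these times. At each such time, the conditional probability that both are empty $z_0$ units later is at least $e^{-2z_0}$. For $t\ge(n+1)z_0$, we obtain
$$D(t)\le4\epsilon+(1-e^{-2z_0})^{n/2}\le5\epsilon.$$
The theorem follows with $p=p'+1$. ∎

### 4.1 Proof of Lemma 4

Let $R_1\ge R_2\ge\cdots$ be the remaining sizes in the whole system, padded with zeros. Let $Z_j=\sum_{i>j}R_i$, so that $Z_0=W$. We use two lemmas, proved in Sections 4.2 and 4.3. In both, probabilities and expectations are conditional on the past at time $s$.

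**Lemma 5.** *Let the arrival rate after time $s$ be $\lambda'\in[3/2,2]$, and let $k>0$. If $\sum_i\min\{R_i(s),1\}\ge10k$, then the expected total idle time in $[s,s+k]$ is at most 3.*

**Lemma 6.** *There is a constant $C_1$ such that the following holds for $\epsilon\le1/8$. Suppose that $z\ge j\ge1$, $R_j(s)\ge2$ and $Z_j(s)\le z$. Then, with probability at least $e^{-C_1z/j}$, the $j$ largest jobs at time $s$ together receive at least one unit of service by time $s+2jz$.*

Let $G_b(t)$ be the service given by time $t$ to jobs while their remaining size exceeds $b$. A job of size $\xi$ contributes at most $(\xi-b)^+$, so $\mathbb EG_b(t)\le2te^{-b}$. For $t\ge u$, it follows that
$$\frac1t\int_0^t\mathbb E\big[G_b(s+u)-G_b(s)\big]\,ds\le\frac ut\,\mathbb EG_b(t+u)\le4ue^{-b}.\tag{15}$$

**Step 1: the work outside the largest jobs.** Let $b=1/\epsilon$, $k=3/\epsilon$, $M=\epsilon^{-4}$ and $U=\sum_i\min\{R_i,b\}$. Write $\Delta$ for increments over $[s,s+k]$. Then $\Delta U\le\Delta W+\Delta G_b$ and $\mathbb E(\Delta U)^2=O(k^2)$.

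If $U(s)\ge M$, then $\sum_i\min\{R_i(s),1\}\ge M/b\ge10k$. By Lemma 5, the conditional mean of $\Delta W$ is then at most $-2\epsilon k+3=-3$.

Define $f$ by $f(0)=0$ and $f'(y)=\min\{(y/M-1)^+,1\}$. Since $f'$ is $1/M$-Lipschitz,
$$\mathbb E\,\Delta f(U)\le-3\,\mathbb P(U(s)\ge2M)+\mathbb E\,\Delta G_b+O(k^2/M).$$
Integrate over $s\in[0,t]$. The left side is at least $-k^2$, because $0\le\mathbb Ef(U(s))\le2s$. By (15), we get $\bar{\mathbb P}_t(U\ge2M)=O(\epsilon^2)$ for $t\ge M$.

Let $J=\lceil2M\rceil$ and $z_J=J^2$. If $U<2M$, then fewer than $J$ jobs exceed $b$, and so $Z_J\le U\le z_J$. Thus
$$\bar{\mathbb P}_t(Z_J>z_J)=O(\epsilon^2).\tag{16}$$

**Step 2: adding the largest jobs one at a time.** For $j=J,\dots,1$, put
$$z_{j-1}=z_j\Big(1+\frac{C_1+2}{j}\Big),\qquad b_j=(C_1+1)\frac{z_j}{j}.$$
Then $z_0\le J^2(eJ)^{C_1+2}$, which is polynomial in $1/\epsilon$.

On the event $E_j=\{Z_j\le z_j,\ Z_{j-1}>z_{j-1}\}$ we have $R_j>b_j+1$. So the first unit of service given to the $j$ largest jobs counts toward $G_{b_j}$. For $t\ge2z_0^2$, Lemma 6 and (15) give
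$$\bar{\mathbb P}_t(E_j)\,e^{-C_1z_j/j}\le8jz_je^{-b_j}.$$
Since $j\le J\le\sqrt{z_j}$, we obtain $\bar{\mathbb P}_t(E_j)\le8z_j^2e^{-\sqrt{z_j}}\le J^{-2}$ for small $\epsilon$. Summing over $j$ and adding (16) gives $\bar{\mathbb P}_t(W>z_0)=O(\epsilon^2)$, which is at most $\epsilon$. ∎

### 4.2 Proof of Lemma 5

One server contributes at least $5k$ to $\sum_i\min\{R_i(s),1\}$. Its contribution falls at rate at most 1, so it holds at least $4k$ jobs throughout $[s,s+k]$.

Suppose that fewer than $4k$ jobs arrive in this interval. Once the other server is empty, it receives every later arrival in the interval. Its idle time is then at most the total idle time of an initially empty $M/M/1$ queue with arrival rate $\lambda'$ and service rate 1. That total has mean $1/(\lambda'-1)\le2$.

The probability of $4k$ or more arrivals is at most $e^{2k}2^{-4k}\le e^{-k/2}$. This case contributes at most $ke^{-k/2}<1$. ∎

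### 4.3 Proof of Lemma 6

Mark the $j$ largest jobs. If $j<320$, it suffices that no job arrives for $z+1\le2jz$ time units. This has probability at least $e^{-4z}\ge e^{-1280z/j}$.

Now let $j\ge320$, $k=j/10$ and $\delta=8/k\le1/4$. Let $\mathbb Q$ be the law under which the rule is unchanged but the arrival rate after time $s$ is $\lambda-\delta\ge3/2$. Divide time into periods of length $k$. Let $\nu$ be the number of periods until the marked jobs have received one unit of service.

At the start of each of these periods, all $j=10k$ marked jobs exceed 1. By Lemma 5, the expected change in $W$ over such a period is at most $-\delta k+3=-5$. Up to the end of period $\nu$, the marked jobs receive at most $1+2k\le z$ service, so $W\ge W(s)-2z$. Optional stopping gives $\mathbb E_{\mathbb Q}\nu\le2z/5$. The event $E=\{\nu\le z\}$ therefore has $\mathbb Q(E)\ge1/2$.

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on $[s,s+kz]$ is
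$$H=kz\Big((\lambda-\delta)\log\frac{\lambda-\delta}{\lambda}+\delta\Big)\le kz\delta^2=\frac{640z}{j}.$$
The data processing inequality gives $H\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Hence $\mathbb P(E)\ge\frac14e^{-1280z/j}$. Since $kz\le2jz$ and $z\ge j$, the lemma holds with $C_1=1282$. ∎

## 5 Conclusion and future work

The polynomial convergence time established in [7] depends on the order of service, even with two identical servers and exponential job sizes. Over all work-conserving rules that reset when the system empties, the worst-case convergence time from empty is $\exp((1-\rho)^{-\Theta(1)})$ as $\rho\to1$. The workload nevertheless stays polynomial with high probability.

Several questions remain open. Our exponents $a$ and $p$ are far apart, and the proofs require $\rho$ very close to 1, so the exact exponent and the behavior at moderate loads are unknown. Theorem 1(ii) uses a rule that depends on $\rho$ and lets server 2 react to server 1. We do not know whether queue lengths can be as slow when both servers run the same fixed local rule. Nor do we know whether, under SL itself, queue lengths satisfy a $1/t$ bound with a polynomial constant. By Corollary 1, the power of $t$ in such a bound could not be improved.
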